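# Robust estimation on a parametric model via testing: the exact price of thin nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart (2016) built a robust estimator from a logarithmic number of tests, for parametric models in which the squared Hellinger distance behaves like $|\theta-\theta'|^\alpha$. His risk bound contains a term $\log(1/t)/n$, where $t$ is the relative mesh of a net. He conjectured that the estimator stays good for arbitrarily small $t$, and even without a net. We settle this question. In dimension one, the worst-case squared Hellinger risk without a net has order $1/n$ if $\alpha>1$, $(\log^* n)/n$ if $\alpha=1$, and $(\log\log n)/n$ if $\alpha<1$. The upper bounds are non-asymptotic, allow misspecification, and extend to every mesh, to every dimension and to $\rho$-estimators. The lower bounds hold on a fixed model that contains the true density. An envelope condition, met by all the models of Sart's simulations, removes the extra factor. So does a variant of the algorithm, which also has a universal constant.

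## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $s$ on a measure space $(\mathbb X,\mu)$. We estimate $s$ by an element of a parametric model $\mathscr F=\{f_\theta,\theta\in\Theta\}$, which need not contain $s$. The loss is the squared Hellinger distance
$$h^2(f,f')=\frac12\int\big(\sqrt f-\sqrt{f'}\big)^2\,d\mu .$$

### 1.1. Estimation via testing

The estimators derived from robust tests by Le Cam [8], Birgé [4] and Baraud [1] compare the points of a net of $\mathscr F$. Sart [13] showed that very few comparisons are needed. When $\Theta$ is an interval and $h^2(f_\theta,f_{\theta'})\asymp|\theta-\theta'|^\alpha$, his algorithm computes $O(\log n)$ tests on a net whose mesh is of order $tn^{-1/\alpha}$. His main result (Theorem 2.1 of [13], and Theorem 4.1 in higher dimension) reads
$$\mathbb P\Big[Ch^2(s,f_{\hat\theta})\ge h^2(s,\mathscr F)+\frac{D_{\mathscr F}}n+\xi\Big]\le e^{-n\xi}\qquad\text{for all }\xi>0,\tag{1}$$
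with $D_{\mathscr F}$ of order $1+\log(1/t)$.

### 1.2. The role of the net

The dependence on $t$ matters for two reasons. Asymptotic efficiency is proved in [13] for $t\to0$, and (1) then no longer gives the rate $1/n$. Moreover, all the simulations of [13] use $t=0$, for which (1) says nothing. In the remark following his Theorem 2.2, which concerns regular models, Sart conjectured that this loss is an artefact of the proof.

The later theory of $\rho$-estimators [2, 3] does not answer the question. It measures complexity either by local cardinalities of the net, which gives $\log(1/t)$ again, or by VC and universal entropy conditions. These conditions do not follow from an assumption on Hellinger distances.

### 1.3. The purposes of this paper

We determine the true dependence on $t$, keeping Sart's assumption and Sart's estimator. In dimension one, for fixed model constants and with $L_n=\log\min\{n,1/t\}$ large, the orders of $D_{\mathscr F}$ are as follows.

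| | Bound of [13] | This paper | At $t=0$ |
|---|---|---|---|
| $\alpha>1$ | $\log(1/t)$ | $1$ | $1$ |
| $\alpha=1$ | $\log(1/t)$ | $\log^*L_n$ | $\log^*n$ |
| $\alpha<1$ | $\log(1/t)$ | $\log L_n$ | $\log\log n$ |

Here $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a number at most $1$. We also prove that the last two rows cannot be improved.

The conjecture is therefore true for regular models. It is true for the whole class of models with exponent $\alpha$ if and only if $\alpha>1$. We show in addition that it holds for the seven models simulated in [13].

The upper bounds extend to dimension $d$, with $\sum_j1/\alpha_j$ in the role of $1/\alpha$. We prove sharpness only for $d=1$, the setting of the conjecture. Finally, we give a variant of the procedure that satisfies (1) in all cases, with a universal $C$ and no term depending on the mesh, and that still uses $O(\log n)$ tests.

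The threshold $\alpha=1$ is that of Kolmogorov's continuity criterion. It is known that weaker second-moment conditions on increments do not imply a uniform central limit theorem (Strassen and Dudley [15], Hahn [7]). Our proofs use chaining with truncation, as in Ossiander [12]. They also count the possible outcomes of an adaptive algorithm, as is usual in adaptive data analysis [6]. The new ingredients are a sharp count of the truncated observations and a model on which the algorithm is led to such observations.

### 1.4. Organization of the paper and notation

Section 2 treats dimension one and Section 3 the general case. The upper bounds are proved in Section 4 and the lower bound in the Appendix.

We write $h(\theta,\theta')=h(f_\theta,f_{\theta'})$. The closed Hellinger ball in $\Theta$ is $\mathcal B(\theta,r)$, and $\operatorname{diam}$ is the Hellinger diameter. We set $\bar\kappa=3/2-\sqrt2=(2+\sqrt2)^{-2}$. For $L\in[0,\infty]$, with $1/0=\infty$, let
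$$\Lambda_\gamma(L)=\begin{cases}\log^*\min\{L,1/(1-\gamma)\}&\text{if }\gamma\le1,\\ \gamma\log(1+L)&\text{if }\gamma>1.\end{cases}$$
The letter $c$ denotes a positive constant that may change from line to line.

## 2. Models parametrized by a one-dimensional parameter

### 2.1. Assumption on the model

Let $\Theta=[m,M]$ with $m<M$. We work under the assumption of [13].

**Assumption 2.1.** For some positive $\alpha,\underline R,\overline R$ and all $\theta,\theta'\in\Theta$,
$$\underline R|\theta-\theta'|^\alpha\le h^2(\theta,\theta')\le\overline R|\theta-\theta'|^\alpha .$$

We put $K=\overline R/\underline R$.

### 2.2. The test and the estimation procedure

Let $\psi(u,v)=(v-u)/\sqrt{u^2+v^2}$ for $u,v\ge0$, with $\psi(0,0)=0$. Baraud's statistic [1] is
$$\overline T(f,f')=\frac1n\sum_{i=1}^n\psi\big(\sqrt{f(X_i)},\sqrt{f'(X_i)}\big)+I(f,f'),$$
where
$$I(f,f')=\frac12\int\sqrt{f+f'}\,\big(\sqrt{f'}-\sqrt f\big)\,d\mu .$$
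For $t\in(0,1]$, let $\pi$ round down to the grid with origin $m$ and mesh $t(\overline Rn)^{-1/\alpha}$. For $t=0$, let $\pi$ be the identity. Set $T(\theta,\theta')=\overline T(f_{\pi(\theta)},f_{\pi(\theta')})$.

Fix $\kappa\in(0,\bar\kappa)$ and $\eta\in(0,(\overline Rn)^{-1/\alpha}]$. For $\theta<\theta'$, choose non-random positive radii $\overline r=\overline r(\theta,\theta')$ and $\underline r=\underline r(\theta,\theta')$ such that
$$\Theta\cap[\theta,\theta+\overline r]\subset\mathcal B\big(\theta,\sqrt\kappa\,h(\theta,\theta')\big),\qquad \Theta\cap[\theta'-\underline r,\theta']\subset\mathcal B\big(\theta',\sqrt\kappa\,h(\theta,\theta')\big).$$
The explicit choice proposed in [13] is
$$\overline r=\underline r=(\kappa/K)^{1/\alpha}(\theta'-\theta).\tag{2}$$

**Algorithm 1** (Sart [13]). Start from $[\theta,\theta']=[m,M]$. While $\theta'-\theta>\eta$, compute $T(\theta,\theta')$ and make the following updates simultaneously.

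- If $T(\theta,\theta')\ge0$, increase $\theta$ by $\min\{\overline r,(\theta'-\theta)/2\}$.
- If $T(\theta,\theta')\le0$, decrease $\theta'$ by $\min\{\underline r,(\theta'-\theta)/2\}$.

Return the midpoint $\hat\theta$ of the last interval.

Let $Q\le\infty$ be a non-random bound on the number of iterations that begin with $\theta'-\theta>(\overline Rn)^{-1/\alpha}$. If the radii are at least (2), the lengths decrease geometrically and one may take
$$Q=1+\max\{2,(K/\kappa)^{1/\alpha}\}\log_+\big((M-m)(\overline Rn)^{1/\alpha}\big)=O(\log n).$$

### 2.3. A non-asymptotic risk bound

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, that $t\in[0,1]$, and that Algorithm 1 terminates. Then (1) holds with*
$$D_{\mathscr F}=\frac{\log(eK)}\alpha+\Lambda_{1/\alpha}(L),\qquad L=\min\Big\{Q,\ \log_2\frac2{\alpha t^\alpha}\Big\},$$
*and $C=C_\kappa/K$, where $C_\kappa>0$ depends only on $\kappa$. If $h(\theta,\theta')$ does not decrease when the interval $[\theta,\theta']$ is enlarged, one may take $C=C_\kappa$.*

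For $\alpha>1$, the term $\Lambda_{1/\alpha}(L)$ is at most $\log^*(\alpha/(\alpha-1))$, whatever $t$ and $Q$. In particular, the estimator shown to be efficient in Theorem 2.2 of [13] has, for every density $s$, a risk bounded by a constant times $h^2(s,\mathscr F)+1/n$.

### 2.4. Optimality of the bound

**Theorem 2.2.** *Let $\alpha\in(0,1]$ and $\kappa\in(0,\bar\kappa)$. There exist an interval $\Theta$ and positive numbers $\underline R,\overline R,c$ with the following property.*

*For every sequence $t_n\in[0,1]$ tending to $0$, including $t_n\equiv0$, there are a model $\mathscr F$ satisfying Assumption 2.1, a density $s\in\mathscr F$ and an infinite set $\mathcal N\subset\mathbb N$ such that Algorithm 1, run with $t=t_n$, the radii (2) and any admissible $\eta$, satisfies*
$$\mathbb P\Big[h^2(s,f_{\hat\theta})\ge\frac cn\,\Lambda_{1/\alpha}\big(\log\min\{n,1/t_n\}\big)\Big]\longrightarrow1\qquad(n\to\infty,\ n\in\mathcal N).$$

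Neither $\mathscr F$ nor $s$ depends on $n$. Hence, for $\alpha\le1$, no choice $t_n\to0$ preserves the rate $1/n$ on all models, even if the constants may depend on the model.

### 2.5. Basic ideas

We describe the mechanism informally. Put $\gamma=1/\alpha$. At the squared Hellinger scale $2^{-k}/n$, about $2^{\gamma k}$ parameters lie near the true one. For each of them, the probability that some observation makes the test jump at this scale is roughly $2^{-k}$.

A single parameter can therefore collect jumps at scales $k_1\le k_2\le\cdots$ only if
$$k_1+\dots+k_l\le\gamma k_l+O(\log k_l)\qquad\text{for all }l.$$
If $\gamma<1$, this allows a bounded number of jumps. If $\gamma=1$, the $k_l$ must grow like a tower of exponentials. If $\gamma>1$, they must grow geometrically.

An algorithm with $Q$ tests can reach at most $3^Q$ points, so only the scales $k\lesssim Q$ matter. Each jump costs $O(1/n)$, which gives the three regimes.

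## 3. Models parametrized by a multi-dimensional parameter

### 3.1. Assumption

Let $\Theta=\prod_{j=1}^d[m_j,M_j]$, with $d\ge1$ and $m_j<M_j$.

**Assumption 3.1.** For some positive $\alpha_j,\underline R_j,\overline R_j$ and all $\theta,\theta'\in\Theta$,
$$\max_j\underline R_j|\theta_j-\theta_j'|^{\alpha_j}\le h^2(\theta,\theta')\le\max_j\overline R_j|\theta_j-\theta_j'|^{\alpha_j}.$$

Set
$$K_j=\overline R_j/\underline R_j,\qquad\gamma=\sum_j\frac1{\alpha_j},\qquad D=\sum_j\frac{\log(eK_j)}{\alpha_j}.$$
The triangle inequality for $h$ forces $\alpha_j\le2$. Thus $D\ge\gamma\ge d/2$.

### 3.2. Estimation procedure

Let $t_j\in[0,d^{1/\alpha_j}]$. The map $\pi$ rounds the $j$th coordinate down to the grid with origin $m_j$ and mesh $t_j(\overline R_jn)^{-1/\alpha_j}$, and leaves it unchanged if $t_j=0$. Define $T$ as before, and set
$$L_t=\log_2(2\gamma)-\gamma^{-1}\sum_j\log_2t_j\in[0,\infty].$$

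An *elimination procedure* computes finitely many tests $T(\theta,\theta')$ in succession. Each tested pair is a non-random function of the signs of the earlier tests. The tests are grouped into steps, and step $i$ turns $\Theta_i$ into $\Theta_{i+1}$, where $\Theta=\Theta_1\supset\dots\supset\Theta_N\ni\hat\theta$. We require, for some $\kappa\in(0,\bar\kappa)$ and $K\ge1$:

- **(P1)** Each point of $\Theta_i\setminus\Theta_{i+1}$ lies in $\mathcal B(\theta,\sqrt\kappa\,h(\theta,\theta'))$ for a pair tested at step $i$, ordered so that $T(\theta,\theta')\ge0$.
- **(P2)** Each pair tested at step $i$ satisfies $\operatorname{diam}^2\Theta_i\le Kh^2(\theta,\theta')$.
- **(P3)** $\operatorname{diam}^2\Theta_N\le d/n$.

Algorithm 1 has these properties with $K=\overline R/\underline R$, and with $K=1$ in the monotone case of Theorem 2.1. Algorithms 2 and 3 of [13] have them with $K=\max_jK_j$, under the conditions on the radii and stopping rule of Theorem 4.1 there. Indeed, (P1) and (P2) follow from the two lemmas of the Appendix of [13], which do not involve $t$, and (P3) is the stopping rule.

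Let $Q\le\infty$ be a non-random bound on the number of tests made at steps with $\operatorname{diam}^2\Theta_i>d/n$.

For Algorithms 2 and 3 of [13], take $\underline R_{\Theta_i,j}=\underline R_j$ and radii as large as in Section 4.6 there. Each radius is then at least a fixed fraction of the corresponding side of the current rectangle. A step makes a bounded number of tests and shortens the selected side by a fixed factor, so $Q=O(\log n)$.

### 3.3. A risk bound

**Theorem 3.1.** *Under Assumption 3.1, every elimination procedure satisfies (1) with*
$$D_{\mathscr F}=D+\Lambda_\gamma(\min\{Q,L_t\}),\qquad C=C_\kappa/K,$$
*where $C_\kappa>0$ depends only on $\kappa$.*

Theorem 2.1 is the case $d=1$. For comparison, the quantity $D_{\mathscr F}$ in Theorem 4.1 of [13] is of order $D+\gamma L_t$.

### 3.4. Models with a local envelope

**Assumption 3.2.** There is $A\ge1$ such that, for every $\theta_0\in\Theta$ and every non-empty finite $V\subset\Theta$,
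$$\frac12\int\min\Big\{f_{\theta_0},\max_{\theta,\theta'\in V}\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\Big\}\,d\mu\le A\max_{\theta,\theta'\in V}\max_j\overline R_j|\theta_j-\theta'_j|^{\alpha_j}.$$

**Theorem 3.2.** *If Assumption 3.2 also holds, Theorem 3.1 is valid with $D_{\mathscr F}=D+\gamma\log A$, for all $t$ and $Q$.*

When all $\alpha_j=2$, Assumption 3.2 holds as soon as $|\sqrt{f_\theta}-\sqrt{f_{\theta'}}|\le F\|\theta-\theta'\|$ for some $F\in\mathbb L^2(\mu)$.

Consider now the simulations of [13]. Examples 1–3 have $\alpha=2$ and are covered by Theorem 2.1. For the others, let $V$ have convex hull $[a,a+w]$. We may assume $w\le1/4$, since the integral above is at most $1$.

- Examples 4–6 are $\theta^{-1}\mathbf 1_{[0,\theta]}$, $(x-\theta+1)^{-2}\mathbf 1_{x\ge\theta}$ and $\mathbf 1_{[\theta-1/2,\theta+1/2]}$, with $\alpha=1$. The discontinuities sweep a set of measure at most $2w$, on which the oscillation of $\sqrt{f_\theta}$ is bounded. Elsewhere its square has integral $O(w^2)$.
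- Example 7 is the translation model of $(4\sqrt{|x|})^{-1}\mathbf 1_{|x|\le1}$, with $\alpha=1/2$. The set $|x-a|\le2w$ has $f_{\theta_0}$-mass at most $\sqrt{2w}$. The two jumps contribute $O(w)$. Elsewhere the oscillation is $O(w|x-a|^{-5/4})$, which contributes $O(\sqrt w)$.

Thus the choice $t=0$ gives the rate $1/n$ in all seven examples.

### 3.5. A consequence for $\rho$-estimators

We say that a countable set $S\subset\Theta$ has *depth at most $L$* if $L=\infty$, or $|S|\le3^L$, or $S\subset\pi(\Theta)$ for some $t$ with $L_t\le L$. For $\theta\in S$, let
$$\Upsilon(\theta)=\sup_{\theta'\in S}(\overline T-I)(f_\theta,f_{\theta'}).$$
Up to a factor $n$, this is the criterion of [3] for the function denoted there by $\psi_1$.

**Corollary 3.1.** *Suppose that Assumption 3.1 holds and that $S$ has depth at most $L$. Let $\hat\theta\in S$ satisfy $\Upsilon(\hat\theta)\le\inf_S\Upsilon+a/n$. Then (1) holds with $\inf_{\theta\in S}h^2(s,f_\theta)$ in place of $h^2(s,\mathscr F)$, with $D_{\mathscr F}=D+\Lambda_\gamma(L)$, and with $C$ depending only on $a$.*

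### 3.6. A procedure with moving nets

The loss in Theorem 2.2 can be avoided by letting the mesh follow the current scale. The next algorithm combines two known devices. One is successive localization on finer nets (Le Cam [8]; see also [9, 14]). The other is the farthest-pair tournament that Mahalanabis and Štefankovič [10] introduced for the $\mathbb L^1$ loss.

Let $r_k=2^{-k}$. Let $G_k\subset\Theta$ be the grid with origin $(m_j)_j$ and meshes $(r_k^2/(400\overline R_j))^{1/\alpha_j}$.

**Algorithm 2.** Choose any $\hat\theta_0\in\Theta$. For $k=0,\dots,N-1$, take $G_k\cap\mathcal B(\hat\theta_k,2r_k)$ as the set of candidates. While at least two candidates remain, select a pair $\theta,\theta'$ at maximal Hellinger distance. Delete $\theta$ if $\overline T(f_\theta,f_{\theta'})\ge0$, and delete $\theta'$ otherwise. Call the survivor $\hat\theta_{k+1}$.

This uses at most $N\prod_j(1+2(1600K_j)^{1/\alpha_j})$ tests. It also needs Hellinger distances between points of the grids.

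**Theorem 3.3.** *Suppose that Assumption 3.1 holds.*

*(i) For every $N\ge\frac12\log_2n$, the estimator $\hat\theta_N$ satisfies (1) with $D_{\mathscr F}=D$ and a universal constant $C$.*

*(ii) Let $s=f_{\theta_0}$, and suppose that some $r>0$ has the following property. For each $r'>0$, with probability tending to $1$, the likelihood equation has a root $\tilde\theta\in\mathcal B(\theta_0,r')$ such that*
$$\overline T(f_\theta,f_{\theta'})\le3h^2(\tilde\theta,\theta)-\tfrac12h^2(\tilde\theta,\theta')\qquad\text{for all }\theta,\theta'\in\mathcal B(\theta_0,r).\tag{3}$$
*Then, with probability tending to $1$, some root $\tilde\theta$ satisfies $h(\hat\theta_N,\tilde\theta)\le2^{-N}$ for all $N\ge\frac12\log_2n$.*

Claim 5.6 of [13] establishes the hypothesis of (ii) for regular models, in particular under conditions (i)–(vi) of Theorem 2.2 there.

## 4. Proofs

Throughout, $\theta_0$ minimizes the continuous function $\theta\mapsto h(s,f_\theta)$ on $\Theta$. We write $\mathbb Eg=\mathbb Eg(X_1)$ and $Z(g)=\sum_i(g(X_i)-\mathbb Eg)$. We use Bernstein's inequality (see [5, 11]) in the following form: if $|g|\le b$ and $n\mathbb Eg^2\le\sigma^2$, then
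$$\mathbb P\big[Z(g)>\sigma\sqrt{2z}+bz\big]\le e^{-z}\qquad\text{for all }z>0.\tag{4}$$

### 4.1. Preliminary results

The main step is a uniform bound on the tests.

**Proposition 4.1.** *Suppose that Assumption 3.1 holds. Let $S$ have depth at most $L$, and put $\Lambda=\Lambda_\gamma(L)$. For $\epsilon\in(0,1/4]$ and $x>0$, with probability at least $1-e^{-x}$, all $\theta,\theta'\in S$ satisfy*
$$\overline T(f_\theta,f_{\theta'})\le(\sqrt2+1+\epsilon)h^2(s,f_\theta)-(\sqrt2-1-\epsilon)h^2(s,f_{\theta'})+c_\epsilon\Delta,$$
*where $\Delta=h^2(s,\mathscr F)+(D+\Lambda+x)/n$ and $c_\epsilon$ depends only on $\epsilon$. Under Assumption 3.2, the same holds for every countable $S$ with $\Lambda=\gamma\log A$.*

We need three lemmas. The first replaces $\psi$, which is singular at the origin, by a Lipschitz majorant. Its last assertion refines Proposition 2 of [1].

**Lemma 4.1.** *For $\lambda\in(0,1/2]$, let*
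$$\Psi(u,v)=1-(1-\psi(u,v))\min\Big\{1,\lambda^{-1}\sqrt{(u^2+v^2)/2}\Big\}.$$
*Then $|\Psi|\le1$, and $\Psi$ is $(2/\lambda)$-Lipschitz in each variable. For densities $f,f'$, the function $g=\Psi(\sqrt{f/s},\sqrt{f'/s})$ satisfies*
$$\mathbb Eg^2\le16\lambda^{-2}\big(h^2(s,f)+h^2(s,f')\big)$$
*and, almost surely,*
$$\overline T(f,f')\le\frac{Z(g)}n+(\sqrt2+1+12\lambda)h^2(s,f)-(\sqrt2-1-12\lambda)h^2(s,f').$$

*Proof.* Clearly $-1\le\psi\le\Psi\le1$. Put $r=\sqrt{(u^2+v^2)/2}$. Where $r\ge\lambda$, we have $\Psi=\psi$, and its partial derivatives are bounded by $1/r$. Where $r\le\lambda$, we have $\Psi=1-(r-(v-u)/\sqrt2)/\lambda$. This proves the Lipschitz property. The bound on $\mathbb Eg^2$ follows, since $\Psi(1,1)=0$ and $\mathbb E(\sqrt{f/s}-1)^2\le2h^2(s,f)$.

Now let $a=\sqrt s$, $r=\sqrt{(f+f')/2}$ and $\psi=\psi(\sqrt f,\sqrt{f'})$. Then $\psi r=(\sqrt{f'}-\sqrt f)/\sqrt2$ and $I(f,f')=\int\psi r^2$. Hence
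$$\mathbb E\psi+I(f,f')=\int\psi(a^2+r^2)=\sqrt2\big(h^2(s,f)-h^2(s,f')\big)+\int\psi(a-r)^2 .$$
We have $0\le g-\psi\le(1-\psi)\mathbf 1_{r<\lambda a}$. On $\{r<\lambda a\}$,
$$a^2\le(1-\lambda)^{-2}(a-r)^2\le(1+6\lambda)(a-r)^2 .$$
Therefore
$$\mathbb Eg+I(f,f')\le\sqrt2\big(h^2(s,f)-h^2(s,f')\big)+(1+12\lambda)\int(a-r)^2 .$$
By concavity of the square root, $\int(a-r)^2\le h^2(s,f)+h^2(s,f')$. It remains to note that $\overline T(f,f')\le Z(g)/n+\mathbb Eg+I(f,f')$. ∎

The second lemma is the source of the three regimes.

**Lemma 4.2.** *Let $Y\ge0$, $\gamma>0$ and $z_1,\dots,z_m\in[1,J]$ satisfy*
$$z_1+\dots+z_l\le Y+\gamma z_l+(8\gamma+2)\log z_l\qquad(1\le l\le m).$$
*If $\gamma\le1$, then $m\le Y+62+\log^*\min\{J,10/(1-\gamma)\}$. If $\gamma>1$, then $m\le Y+12\gamma(1+\log J)$.*

*Proof.* Let $U_l=z_1+\dots+z_l-Y$, so that $U_l\ge l-Y$.

Suppose $\gamma\le1$. Then
$$U_{l-1}\le10\log z_l-(1-\gamma)z_l .$$
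Taking $l=m$ gives $U_{m-1}\le10\log M$, where $M=\min\{J,10/(1-\gamma)\}$. The same inequality gives $U_l\ge z_l\ge e^{U_{l-1}/10}$ whenever $U_{l-1}\ge0$.

Thus $V_l=U_l/20$ satisfies $V_l\ge e^{2V_{l-1}}/20\ge e^{V_{l-1}}$ whenever $V_{l-1}\ge3$. Let $l_0=\lceil Y\rceil+60$. If $m-1\ge l_0$, then $V_{l_0}\ge3$ and $V_{m-1}\le M$, so $m-1-l_0\le\log^*M$.

Suppose $\gamma>1$. Then $U_l\le11\gamma z_l$. Hence $U_m\le11\gamma J$ and $U_l\ge(1+1/(11\gamma))U_{l-1}$. Let $l_0=\lceil Y+11\gamma\rceil$. If $m\ge l_0$, then $U_{l_0}\ge11\gamma$, and
$$m-l_0\le\frac{\log J}{\log(1+1/(11\gamma))}\le12\gamma\log J.\qquad∎$$

The third lemma appears in the proof of Claim 5.6 of [13].

**Lemma 4.3.** *For densities $f,f'$, we have $|I(f,f')|\le(1-1/\sqrt2)h^2(f,f')$.*

*Proof.* Since $\int f=\int f'$, we may subtract $(\sqrt f+\sqrt{f'})/\sqrt2$ from $\sqrt{f+f'}$ in the definition of $I$. Then use
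$$0\le\sqrt{u^2+v^2}-(u+v)/\sqrt2\le(1-1/\sqrt2)|v-u|.\qquad∎$$

### 4.2. Proof of Proposition 4.1

We treat both assertions together and call the second the *envelope case*. In the first, which we call the *general case*, we set $A=1$ and may assume $\Lambda<\infty$. By exhausting $S$ with finite subsets, we may assume that $S$ is finite.

Take $\lambda=\epsilon/24$ in Lemma 4.1. In this proof, $c$ depends only on $\epsilon$. Put $u_\theta=\sqrt{f_\theta/s}$ and $g_{\theta,\theta'}=\Psi(u_\theta,u_{\theta'})$. For $v\ge\gamma$ and $y>0$, let
$$S_v=\{\theta\in S:nh^2(s,f_\theta)\le v\},\qquad H=D+\gamma\log\frac{64Av}\gamma,\qquad Y=H+y+nh^2(s,\mathscr F).$$
Note that $Y\ge\max\{1,\gamma\}$. We first prove that, with probability at least $1-4e^{-y}$,
$$Z(g_{\theta,\theta'})\le c\big(\sqrt{vY}+Y+\Lambda\big)\qquad\text{for all }\theta,\theta'\in S_v.\tag{5}$$

**Step 1: partitions.** The set $S_v$ lies in a rectangle with sides $(4v/(n\underline R_j))^{1/\alpha_j}$. For $k\ge0$, cut the $j$th axis into half-open dyadic intervals. Their length is the largest integer power of $2$ not exceeding $(\gamma2^{-k}/(An\overline R_j))^{1/\alpha_j}$.

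This defines nested partitions $\mathcal P_k$ of $S_v$. Each cell of $\mathcal P_k$ has squared Hellinger diameter at most $\gamma2^{-k}/(An)$. Since $d\le2\gamma$,
$$|\mathcal P_k|\le\prod_j4\big(4AK_jv2^k/\gamma\big)^{1/\alpha_j}\le e^H2^{\gamma k}.\tag{6}$$

Choose an integer $J\ge1$ with $|S_v|\le e^H2^{\gamma J}$. In the general case with $L<\infty$, we take $J=\lfloor4L\rfloor+1$. This is allowed when $|S|\le3^L$, because $\gamma\ge1/2$. It is also allowed when $S\subset\pi(\Theta)$ and $L_t\le L$, because then
$$|S_v|\le\prod_j2\big(4K_jv/t_j^{\alpha_j}\big)^{1/\alpha_j}\le e^H2^{\gamma L_t}.$$
Replace $\mathcal P_J$ by the partition into singletons. The bound (6) remains true. Fix a point in each cell, and let $p_k\theta$ be the point fixed in the cell of $\mathcal P_k$ containing $\theta$. For $1\le k\le J$,
$$n\mathbb E(u_{p_k\theta}-u_{p_{k-1}\theta})^2\le4\gamma2^{-k}.\tag{7}$$

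**Step 2: truncation.** We define functions $\tau_\theta$ on $\{s>0\}$, with values in $\{1,\dots,J,\infty\}$.

In the general case, $\tau_\theta$ is the first $k$ for which $|u_{p_k\theta}-u_{p_{k-1}\theta}|>k^{-3}$, and $\infty$ if there is none.

In the envelope case, set $\tau_\theta=1$ on $E=\{s>4f_{\theta_0}\}$. Off $E$, let $\tau_\theta$ be the first $k$ for which the oscillation of $\vartheta\mapsto u_\vartheta$ over the cell of $\theta$ in $\mathcal P_{k-1}$ exceeds $k^{-3}$, and $\infty$ if there is none.

In both cases, the sets $\{\tau_\theta=l\}$ with $l\le k$ depend only on the cell of $\theta$ in $\mathcal P_k$. Moreover,
$$n\mathbb P[\tau_\theta(X_1)=k]\le16Y2^{-k}k^6 .\tag{8}$$
In the general case, this follows from (7) and Markov's inequality.

In the envelope case, $\int_Es\le8h^2(s,\mathscr F)$. Let $\omega$ be the oscillation of $\sqrt{f_\vartheta}$ over the cell of $\theta$ in $\mathcal P_{k-1}$. On $\{\tau_\theta=k\}\setminus E$, we have $s\le4k^6\min\{f_{\theta_0},\omega^2\}$. By Assumption 3.2, the integral of the right-hand side is at most $16\gamma2^{-k}k^6/n$. This gives (8).

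Fix $\theta,\theta'\in S_v$. Write $g=g_{\theta,\theta'}$, $g_k=g_{p_k\theta,p_k\theta'}$ and $\tau=\min\{\tau_\theta,\tau_{\theta'}\}$. Since $g_J=g$,
$$g=g_0+\sum_{k=1}^J\phi_k+R,\qquad\phi_k=(g_k-g_{k-1})\mathbf 1_{\tau>k},\qquad R=(g-g_{\tau-1})\mathbf 1_{\tau\le J}.$$

**Step 3: the truncated terms.** There are at most $e^{2H}$ functions $g_0$, and each has $n\mathbb Eg_0^2\le cv$. By (4), with probability at least $1-e^{-y}$, they all satisfy $Z(g_0)\le c(\sqrt{vY}+Y)$.

There are at most $e^{2H}4^{\gamma k}$ functions $\phi_k$. Each satisfies $|\phi_k|\le ck^{-3}$ and, by (7), $n\mathbb E\phi_k^2\le c\gamma2^{-k}$. Apply (4) with $z=2H+2\gamma k+k+y\le5kY$. With probability at least $1-e^{-y}$, for all pairs,
$$\sum_kZ(\phi_k)\le c\sum_k\Big(\sqrt{\gamma2^{-k}kY}+k^{-2}Y\Big)\le cY .$$

**Step 4: the remainder.** We have $|R|\le2(\mathbf 1_{\tau_\theta\le J}+\mathbf 1_{\tau_{\theta'}\le J})$, so (8) gives $n\mathbb E|R|\le cY$. It remains to bound $\sum_i|R(X_i)|$. Let
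$$w_k=\max\{1,k\log2-8\log k\},\qquad W_k(\theta)=\sum_{i=1}^n\sum_{l=1}^kw_l\,\mathbf 1_{\tau_\theta(X_i)=l}.$$
By independence, (8) and the inequality $e^{w_l}\le e+2^ll^{-8}$,
$$\log\mathbb Ee^{W_k(\theta)}\le16Y\sum_{l\ge1}2^{-l}l^6\big(e+2^ll^{-8}\big)\le cY .$$
The variable $W_k(\theta)$ depends only on the cell of $\theta$ in $\mathcal P_k$. By Markov's inequality and (6), with probability at least $1-2e^{-y}$,
$$W_k(\theta)\le cY+H+y+\gamma k\log2+2\log k\qquad\text{for all }\theta\in S_v,\ k\le J.$$
Since $k\log2\le w_k+8\log k$ and $w_k\le k\le cw_k$, on this event
$$W_k(\theta)\le cY+\gamma w_k+(8\gamma+2)\log w_k .\tag{9}$$

In the general case, list the finite values among $\tau_\theta(X_1),\dots,\tau_\theta(X_n)$ as $k_1\le\dots\le k_m$. Then $w_{k_1}+\dots+w_{k_l}\le W_{k_l}(\theta)$ for each $l$. By (9), Lemma 4.2 applies to $z_l=w_{k_l}$ and gives $m\le c(Y+\Lambda)$. The same holds for $\theta'$. Hence $\sum_i|R(X_i)|\le c(Y+\Lambda)$.

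In the envelope case, suppose that $2\le\tau\le J$. The points $\theta$ and $p_{\tau-1}\theta$ share a cell of $\mathcal P_{\tau-2}$, over which the oscillation is at most $(\tau-1)^{-3}$. The same holds for $\theta'$. Thus $|R|\le c\tau^{-3}$, and this is also true when $\tau=1$. By (9),
$$\sum_i|R(X_i)|\le c\sum_kk^{-3}\big(W_k(\theta)+W_k(\theta')\big)\le cY .$$
This completes the proof of (5).

**Step 5: peeling.** Let $v_i=2^iM_0n\Delta$ and $y_i=x+i+2$ for $i\ge0$, with $M_0\ge1$ to be chosen. With probability at least $1-e^{-x}$, the bound (5) holds for every pair $(v_i,y_i)$. Since $v_i\ge2^iM_0\gamma$, the corresponding numbers $Y_i$ satisfy
$$\frac{Y_i+\Lambda}{v_i}\le\frac{6+\log(64M_0)}{M_0}.$$
Choose $M_0=M_0(\epsilon)$ so that the right-hand side of (5) is at most $\epsilon v_i/4$.

Given $\theta,\theta'\in S$, take the least $i$ for which both lie in $S_{v_i}$. Then
$$\frac{Z(g_{\theta,\theta'})}n\le\frac{\epsilon M_0}4\Delta+\frac\epsilon2\big(h^2(s,f_\theta)+h^2(s,f_{\theta'})\big).$$
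The last assertion of Lemma 4.1 ends the proof. ∎

### 4.3. Proof of Theorems 2.1, 3.1 and 3.2

Let $S$ be the set of all $\pi(\theta)$, where $\theta$ occurs in one of the first $Q$ tests for some history of signs. This set is non-random and countable. If $Q<\infty$, it has at most $2\sum_{k<\lfloor Q\rfloor}3^k\le3^Q$ elements. Hence it has depth at most $\min\{Q,L_t\}$.

Let $b^2=(\sqrt2+1+\epsilon)/(\sqrt2-1-\epsilon)$. As $\epsilon\to0$, $1+b$ tends to $2+\sqrt2=\bar\kappa^{-1/2}$. Fix $\epsilon=\epsilon(\kappa)$ with $(1+b)\sqrt\kappa<1$. We work on the event of Proposition 4.1 with $x=n\xi$. The constants $c$ now depend only on $\kappa$. Note that $d/n\le2\Delta$.

Let $i$ be the last index with $\theta_0\in\Theta_i$. Then $h(\theta_0,\hat\theta)\le\operatorname{diam}\Theta_i$. We claim that $\operatorname{diam}^2\Theta_i\le cK\Delta$.

This is clear if $\operatorname{diam}^2\Theta_i\le d/n$. Otherwise $i<N$ by (P3). Then (P1) gives a pair tested at step $i$ such that
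$$T(\theta,\theta')\ge0,\qquad h(\theta_0,\theta)\le\sqrt\kappa\,h(\theta,\theta').$$
This test is among the first $Q$, so $\pi(\theta),\pi(\theta')\in S$. Proposition 4.1 gives
$$h(s,f_{\pi(\theta')})\le b\,h(s,f_{\pi(\theta)})+c\sqrt\Delta .$$
Rounding moves a point by at most $\sqrt{d/n}$ in Hellinger distance, and $h(s,f_{\theta_0})\le\sqrt\Delta$. Hence
$$h(\theta,\theta')\le(1+b)h(\theta_0,\theta)+c\sqrt\Delta\le(1+b)\sqrt\kappa\,h(\theta,\theta')+c\sqrt\Delta .$$
Thus $h^2(\theta,\theta')\le c\Delta$, and (P2) proves the claim. It follows that $h^2(s,f_{\hat\theta})\le cK\Delta$, which gives (1). ∎

### 4.4. Proof of Corollary 3.1

Apply Proposition 4.1 with $\epsilon=0.01$ and $x=n\xi$. Combine it with Lemma 4.3 and the inequality $h^2(f,f')\le5h^2(s,f)+\frac54h^2(s,f')$. For all $\theta,\theta'\in S$,
$$(\overline T-I)(f_\theta,f_{\theta'})\le4h^2(s,f_\theta)-0.03\,h^2(s,f_{\theta'})+c\Delta .$$
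In particular, $\Upsilon(\theta)\le4h^2(s,f_\theta)+c\Delta$. Taking $\theta'=\hat\theta$ and using antisymmetry, we get, for every $\theta\in S$,
$$0.03\,h^2(s,f_{\hat\theta})\le4h^2(s,f_\theta)+c\Delta+\Upsilon(\hat\theta)\le8h^2(s,f_\theta)+2c\Delta+a/n.\qquad∎$$

### 4.5. Proof of Theorem 3.3

For $\theta\in\Theta$, let $\theta^{[k]}$ be its rounding to $G_k$, so that $h(\theta,\theta^{[k]})\le r_k/20$.

Suppose that $h(\theta,\hat\theta_k)\le1.5r_k$ but $h(\theta,\hat\theta_{k+1})>r_{k+1}$. Then $\theta^{[k]}$ is a candidate at stage $k$, at distance at least $0.45r_k$ from the survivor. It was therefore deleted in a test against some $\theta'$. The survivor was present at that time, so maximality gives $h(\theta^{[k]},\theta')\ge0.45r_k$. Consequently,
$$\exists\,\theta'\in G_k:\qquad0.4r_k\le h(\theta,\theta')\le3.5r_k\quad\text{and}\quad\overline T(f_{\theta^{[k]}},f_{\theta'})\ge0.\tag{10}$$

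(i) Take $\theta=\theta_0$ and suppose that $h(s,\mathscr F)\le r_k/100$. At most $e^{c_1D}$ points $\theta'\in G_k$ satisfy the distance condition in (10), with $c_1$ universal. For each of them, Lemma 4.1 with $\lambda=1/120$ gives
$$\overline T(f_{\theta_0^{[k]}},f_{\theta'})\le Z(g)/n-0.03r_k^2,\qquad\mathbb Eg^2\le cr_k^2 .$$
By (4), the event (10) has probability at most $\exp(c_1D-c_2nr_k^2)$, with $c_2>0$ universal.

Let $k_0$ be the first index with $r_{k_0}^2<c_3(h^2(s,\mathscr F)+D/n+\xi)$. If the universal constant $c_3$ is large enough, then $k_0\le N$, and the above probabilities for $k<k_0$ sum to at most $e^{-n\xi}$.

Outside these events, induction from $h(\theta_0,\hat\theta_0)\le1$ gives $h(\theta_0,\hat\theta_{k_0})\le r_{k_0}$. Since $h(\hat\theta_k,\hat\theta_{k+1})\le2r_k$ always holds, we obtain $h(\theta_0,\hat\theta_N)\le5r_{k_0}$. This proves (i).

(ii) Fix $k_1$ with $4r_{k_1}\le r$. By the proof of (i) and the hypothesis, the following hold with probability tending to $1$: $h(\theta_0,\hat\theta_{k_1})\le r_{k_1}$, and (3) is satisfied by a root $\tilde\theta\in\mathcal B(\theta_0,r_{k_1}/2)$.

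For $k\ge k_1$, the event (10) with $\theta=\tilde\theta$ is then impossible. Indeed, both tested points lie in $\mathcal B(\theta_0,r)$, and (3) bounds the test by $(3/400-0.08)r_k^2<0$. By induction, $h(\tilde\theta,\hat\theta_k)\le r_k$ for all $k>k_1$. ∎

## Appendix: Proof of Theorem 2.2

The model contains two devices. A *switch* is a place where one observation decides the outcome of a test. A *trap* is a short interval of parameters whose densities are raised on small sets. The switches lead an endpoint of the algorithm to a point of the trap whose density is raised at many observations.

### A.1. A family of models

Let $p$ be a large odd integer, and set
$$\sigma=2^{-1/(2p)},\qquad\varrho=1-\sigma\le\tfrac1{200},\qquad\beta=\varrho^2(1+\sigma),\qquad z_i=(-\sigma)^i,\qquad\Theta=[z_1,z_0].$$
Let $U_i$ and $U_i'$ be the closed intervals centred at $z_i$ with radii $\varrho\sigma^i/4$ and $\varrho\sigma^i/8$. We shall choose two disjoint sets of positive multiples of $p$, whose elements are called switches and traps.

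Define a continuous function $\varphi$ on $[0,1]$, with $\varphi(0)=0$, as follows. On $\{|\theta|:\theta\in U_i\cap\Theta\}$, it equals $\sigma^{i-1}$ if $i-1$ is a switch, and $\sigma^i$ otherwise. It is affine on the gaps. The gap after the $i$th interval has length at least $\varrho\sigma^i/2$, and $\varphi$ varies by at most $2\varrho\sigma^{i-1}$ across it. So $\varphi$ is $5$-Lipschitz, and $x/2\le\varphi(x)\le2x$. Put
$$q_\theta=\varphi(|\theta|)^\alpha/12 .$$

The sample space is the disjoint union of a countable set $\mathbb X_0$, a point $*$ and $\mathbb R$. The measure $\mu$ is the counting measure on $\mathbb X_0\cup\{*\}$ and the Lebesgue measure on $\mathbb R$. The density $s$ is carried by $\mathbb X_0$.

Let $g_\theta(y)=\alpha|\theta-y|^{\alpha-1}$ for $y$ strictly between $0$ and $\theta$, and $g_\theta(y)=0$ otherwise. Its integral is $|\theta|^\alpha$. Define
$$f_\theta=\begin{cases}(1-3q_\theta)(1+b_\theta)^2s&\text{on }\mathbb X_0,\\ q_\theta(1+b_\theta)^2&\text{at }*,\\ \lambda_\theta g_\theta&\text{on }\mathbb R,\end{cases}$$
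where, for $\theta\ne0$, $\lambda_\theta$ makes the total mass equal to $1$.

The perturbation $b_\theta:\mathbb X_0\cup\{*\}\to[-1,1]$ vanishes unless $\theta$ is interior to $U_i$ for a switch or a trap $i$. Thus $f_0=s$. Let $\nu$ be the measure equal to $s$ on $\mathbb X_0$, with $\nu(\{*\})=1$. For $\theta,\theta'\in U_i$ we shall ensure that
$$\int(b_\theta-b_{\theta'})^2d\nu\le|\theta-\theta'|^\alpha,\qquad\int|b_\theta-b_{\theta'}|\,d\nu\le\tfrac1{48}\sigma^{i\alpha/2}|\theta-\theta'|^{\alpha/2}.\tag{11}$$

**Lemma A.1.** *Under (11), the $f_\theta$ are densities, and there is a numerical constant $R_0\ge1$ such that*
$$\tfrac1{48}|\theta-\theta'|^\alpha\le h^2(\theta,\theta')\le R_0|\theta-\theta'|^\alpha .$$

*Proof.* Let $\bar q_\theta=\lambda_\theta|\theta|^\alpha$ be the mass on $\mathbb R$. It equals $2q_\theta$ when $b_\theta=0$. On a perturbed $U_i$, we have $q_\theta=\sigma^{i\alpha}/12$ and
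$$|\bar q_\theta-\bar q_{\theta'}|\le4\int|b_\theta-b_{\theta'}|\,d\nu\le\tfrac1{12}\sigma^{i\alpha/2}|\theta-\theta'|^{\alpha/2}.$$
Taking $\theta'$ at an end of $U_i$ gives $q_\theta\le\bar q_\theta\le3q_\theta$. Hence $1/24\le\lambda_\theta\le1/2$ for all $\theta\ne0$, and $|\sqrt{\bar q_\theta}-\sqrt{\bar q_{\theta'}}|\le|\theta-\theta'|^{\alpha/2}$ on $U_i$.

At almost every point between $\theta$ and $\theta'$, one of $g_\theta,g_{\theta'}$ vanishes. Their sum has integral at least $|\theta-\theta'|^\alpha$ over this interval. This gives the lower bound.

For the upper bound, call a map *Hölder* if it is $\alpha/2$-Hölder with a numerical constant. The maps $\sqrt{q_\theta}$ and $\sqrt{1-3q_\theta}$ are Hölder. So are $\sqrt{\bar q_\theta}$ and $b_\theta\in\mathbb L^2(\nu)$: split $[\theta,\theta']$ into at most three pieces, at the ends of the perturbed intervals containing $\theta$ or $\theta'$. This handles $\mathbb X_0\cup\{*\}$.

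A direct computation gives $\|g_\theta-g_{\theta'}\|_1\le2|\theta-\theta'|^\alpha$, so $\sqrt{g_\theta}\in\mathbb L^2(\mathbb R)$ is Hölder. Finally, for $\theta,\theta'\ne0$,
$$\big|\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta'}}\big|\,|\theta|^{\alpha/2}\le\big|\sqrt{\bar q_\theta}-\sqrt{\bar q_{\theta'}}\big|+|\theta-\theta'|^{\alpha/2}.$$
Hence $\sqrt{\lambda_\theta g_\theta}$ is Hölder too. ∎

Set $\underline R=1/48$ and $\overline R=\kappa\underline R\varrho^{-\alpha}$, and fix $p$ so large that $\overline R\ge R_0$. Assumption 2.1 then holds, and the radii (2) equal $\varrho(\theta'-\theta)$.

### A.2. The moves of the algorithm

If $\theta,\theta'$ are the current endpoints, in either order, and $T(\theta,\theta')>0$, then only $\theta$ moves. It goes to $\theta+\varrho(\theta'-\theta)$. Say that the algorithm is in *state* $(i,e)$ if its endpoints are $z_i+e$ and $z_{i+1}+e$. It starts in state $(0,0)$. Two transitions will occur.

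- In an *ordinary move*, $z_i+e$ moves. The new state is $(i+1,e)$.
- In a *swap*, $z_{i+1}+e$ first moves to $z_{i+3}+e+\beta z_i$, and then $z_i+e$ moves. The new state is $(i+2,e+\beta z_i)$.

For densities, $I(f,f')=\int G(\sqrt f,\sqrt{f'})\,d\mu$, where
$$G(u,v)=\tfrac12(v-u)\big(\sqrt{u^2+v^2}-u-v\big).$$
This function vanishes when $uv=0$. So $\mathbb R$ does not contribute to the test when $\theta\theta'<0$.

Suppose that $\theta\theta'<0$, $q_\theta>q_{\theta'}$ and $b_\theta=b_{\theta'}=0$. With $a=\sqrt{1-3q_\theta}$ and $a'=\sqrt{1-3q_{\theta'}}$,
$$\overline T(f_\theta,f_{\theta'})=\psi(a,a')+G(a,a')+G(\sqrt{q_\theta},\sqrt{q_{\theta'}})\ge(\sqrt2-1)(a'-a)>0.\tag{12}$$
Here we used $\psi(a,a')\ge(a'-a)/\sqrt2$, $|G(a,a')|\le(1-1/\sqrt2)(a'-a)$, and the non-negativity of the last $G$ term.

By continuity, the test stays positive when $\|b_\theta\|_\infty$ and $\|b_{\theta'}\|_\infty$ are below a threshold depending only on $q_\theta,q_{\theta'}$. This holds for every $s$ and every sample from $s$.

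Since $z_{kp}=(-1/\sqrt2)^k$, swaps at multiples of $p$ produce expansions in base $-\sqrt2$.

**Lemma A.2.** *For even $k\ge2$ and $\zeta\in[0,1]$, there are digits $d_i\in\{0,1\}$ such that*
$$\Big|\sum_{i=k}^{13k-1}d_i(-\sqrt2)^i-\zeta\Big|\le2^{-k}.$$

*Proof.* The possible sums are the numbers $2^{k/2}(P-P'\sqrt2)$ with integers $0\le P,P'<2^{6k}$. The number $\omega=(3-2\sqrt2)^k$ lies in $(6^{-k},4^{-k})$. It equals $P_0-P_0'\sqrt2$ with integers $0\le P_0,P_0'<6^k$. Multiply $P_0$ and $P_0'$ by $\lfloor2^{-k/2}\zeta/\omega\rfloor\le6^k$. The resulting error is at most $2^{k/2}\omega\le2^{-k}$. ∎

### A.3. The construction for one sample size

Set $j_0=0$. Let $j_l$ be the least integer such that
$$\sum_{j=j_{l-1}+1}^{j_l-3}2^{(1-\alpha)j}\ge2^{j_{l-1}}.$$
By minimality, this sum is at most $3\cdot2^{j_{l-1}}$. If $\alpha<1$, then $j_l\le j_{l-1}/(1-\alpha)+4$. If $\alpha=1$, then $j_l=j_{l-1}+3+2^{j_{l-1}}$.

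Let $n$ be large and $L_n=\log\min\{n,1/t_n\}$. Let $r$ be the largest integer with $2\cdot13^rj_r\le L_n$. The growth bounds above show that $r\to\infty$ and
$$r\ge c\,\Lambda_{1/\alpha}(L_n),\tag{13}$$
with $c$ depending only on $\alpha$. Put $k_l=2\cdot13^lj_r$ for $0\le l\le r$.

Let $c_0=1/(4R_0+4)$. Let $k_*$ be the least even positive integer for which $z_*=2^{-k_*/2}$ satisfies $nz_*^\alpha\le c_0r$. Put $w=\beta z_*$. For large $n$,
$$c_0r/2<nz_*^\alpha\le c_0r,\qquad k_*\ge2\log n\ge2k_r,\qquad w\ge n^{-1/\alpha}.$$
Since $t_n\le e^{-L_n}\le2^{-j_r-1}$ and $\overline R\ge1$, it follows that
$$0\le\theta-\pi(\theta)\le2^{-j_r-1}w\qquad\text{and}\qquad\eta\le w.\tag{14}$$

The *stage* attached to $n$ has one trap, $i_*=k_*p$, and the switches $(k_*-k)p$ for $k_0\le k<k_r$. A swap at $(k_*-k)p$ adds $w(-\sqrt2)^k$ to $e$.

**Atoms.** For $1\le l\le r$, put into $\mathbb X_0$ a set $A_l$ of new atoms $(j,y)$, where $j_{l-1}<j\le j_l-3$ and $0\le y<2^{j-j_{l-1}}$ are integers. Give $(j,y)$ the $s$-mass $c_\alpha(w2^{-j})^\alpha$, with $c_\alpha\in(0,1]$ chosen below. Then
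$$c_\alpha w^\alpha\le s(A_l)\le3c_\alpha w^\alpha .$$
Add one further atom of mass $n^{-2}$, called the *guard*.

To $x=(j,y)\in A_l$ attach $\zeta_x=(y+\frac12)2^{-j}$. This is a multiple of $2^{-j_l}$ lying in $(0,2^{-j_{l-1}})$. Let $d_k(x)$, for $k_{l-1}\le k<k_l$, be the digits that Lemma A.2 provides for $\zeta_x$.

**The trap.** Let $\chi$ be the continuous function equal to $0$ outside $(0,1)$, equal to $1$ on $[1/4,3/4]$, and affine on the two remaining intervals. For $\theta=z_*+w\zeta\in U_{i_*}$ and $(j,y)\in A_l$, set
$$b_\theta(j,y)=\sum_{\substack{0\le N<2^j\\ N\equiv y\ (\mathrm{mod}\ 2^{j-j_{l-1}})}}\chi(2^j\zeta-N).$$
Set $b_\theta=0$ at all other points. This perturbation takes values in $[0,1]$ and vanishes unless $z_*<\theta<z_*+w$.

For each $j$ and $\theta$, at most one $y$ gives a non-zero value. So, for $a\in\{1,2\}$,
$$\int|b_\theta-b_{\theta'}|^a\,d\nu\le2c_\alpha w^\alpha\sum_{j\ge1}2^{-\alpha j}\min\{1,2^{j+2}|\zeta-\zeta'|\}^a .$$
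For $a=2$, splitting the sum at $2^j|\zeta-\zeta'|=1$ bounds it by $c|\zeta-\zeta'|^\alpha$. For $a=1$, the inequality $\min\{1,u\}\le u^{\alpha/2}$ bounds it by $c|\zeta-\zeta'|^{\alpha/2}$. Here $c$ depends only on $\alpha$. Since $w\le\sigma^{i_*}$, condition (11) holds for a small $c_\alpha$ depending only on $\alpha$.

**The switches.** Enumerate each $A_l$ as $x_1,x_2,\dots$. Let $i=(k_*-k)p$ with $k_{l-1}\le k<k_l$. On $U_i$, set $b_\theta=\chi_i(\theta)b$, where $\chi_i$ is $\chi$ rescaled to $U_i$, so that $\chi_i=1$ on $U_i'$.

For a small $\delta>0$, define $b$ on $A_l$ and at the guard by
$$\psi(1+b(x_a),1)=\delta\,\frac{1-2d_k(x_a)}{(n+1)^a},\qquad\psi(1+b(\text{guard}),1)=\delta n^3 .$$
Set $b=0$ on the rest of $\mathbb X_0$. With $q=\sigma^{i\alpha}/12$, choose $b(*)$ so that
$$(1-3q)\sum_{x\in\mathbb X_0}s(x)\,G(1+b(x),1)+q\,G(1+b(*),1)=0 .$$
The maps $u\mapsto\psi(1+u,1)$ and $u\mapsto G(1+u,1)$ vanish at $0$ and have non-zero derivatives there. So these equations have solutions with $\|b\|_\infty\to0$ as $\delta\to0$. Take $\delta$ so small that (11) holds and that the tests of $U_{i-1}$ against $U_i$, and of $U_i$ against $U_{i+3}$, keep the sign given by (12).

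For $\theta\in U_i'$ and $\theta'\in U_{i+1}$, we have $q_\theta=q_{\theta'}=q$ and $I(f_\theta,f_{\theta'})=0$. Hence, for a sample of any size, $\overline T(f_\theta,f_{\theta'})$ is the empirical mean of $\psi(1+b,1)$. This has two consequences.

- **(S1)** Suppose that a sample of size $n$ misses the guard and meets $A_l$. Let $x_a$ be its observed atom of least index in $A_l$. Since $(n-1)(n+1)^{-a-1}<(n+1)^{-a}$, the test has the sign of $1-2d_k(x_a)$.
- **(S2)** The expectation of the test is at least $\delta(n-1)>0$. So, as the sample size grows with this stage kept fixed, the test is positive with probability tending to $1$.

### A.4. End of the proof

The indices of the stage attached to $n$ lie in $[p\log n,i_*]$, and its atoms have total mass at most $4(\log n)^2/n$. We can therefore choose $\mathcal N=\{n_1<n_2<\cdots\}$ inductively so that:

- the ranges of indices of the stages are disjoint and increasing;
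- all stages together have mass less than $1$, and the stages after $n_u$ have total mass at most $n_u^{-2}$;
- for a sample of size $n_u$, the tests at all switches of earlier stages are positive with probability at least $1-1/u$, as (S2) permits.

Put the remaining mass of $s$ on one more atom. This defines $s$ and $\mathscr F$.

Let $n\in\mathcal N$. Consider the event on which the tests at earlier switches are positive, the sample meets each of $A_1,\dots,A_r$, and it misses both the guard and the atoms of later stages. Its probability tends to $1$, since the chance of missing some $A_l$ is at most $r\exp(-c_\alpha\beta^\alpha c_0r/2)$. We work on this event. Let $x^{(l)}$ be the observed atom of least index in $A_l$.

**The algorithm reaches the trap.** Consider the following planned run. It swaps at the switch $(k_*-k)p$, for $k_{l-1}\le k<k_l$, exactly when $d_k(x^{(l)})=1$. It makes ordinary moves everywhere else. It arrives at a state $(i_*-1,e_*)$.

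Put $\zeta=\sum_l\zeta_{x^{(l)}}$. By Lemma A.2,
$$|e_*/w-\zeta|\le\sum_l2^{-k_{l-1}}\le2^{-j_r-1}.\tag{15}$$
Since $2^{-j_l}\le\zeta_{x^{(l)}}\le2^{-j_{l-1}}-2^{-j_l}$, we have $0<e_*<w$.

In any state $(i,e)$ of this run, $e$ equals $e_*$ minus the shifts still to come. Thus
$$|e|\le w+\frac{\beta\sigma^i}{1-2^{-1/2}}\le5\beta\sigma^i .$$
Allowing for rounding and for the middle of a swap, each tested point is within $7\beta\sigma^i\le\varrho\sigma^{i+3}/8$ of $z_i$, $z_{i+1}$ or $z_{i+3}$. It therefore lies in the corresponding interval $U'$.

We now check that every test has the planned sign.

- At a switch $i$, the test of $U_i'$ against $U_{i+1}'$ has the planned sign. This follows from (S1) in the current stage, and from the choice of the event in earlier stages.
- At a trap $i$ of an earlier stage, $e=0$ and $\pi(z_i)\le z_i$. The perturbation therefore vanishes at the tested point, and (12) applies.
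- All other tests have the planned sign by (12) and the choice of $\delta$.

The lengths exceed $z_*>\eta$ throughout. By induction, the algorithm follows the planned run.

**The trapped endpoint wins.** In state $(i_*-1,e_*)$, the right endpoint is $z_*+e_*$. Write its rounding as $\theta^*=z_*+w\zeta^*$. By (14) and (15), $|\zeta^*-\zeta|\le2^{-j_r}$.

Let $x^{(l)}=(j,y)$. The sum $\sum_{l'<l}\zeta_{x^{(l')}}$ is a multiple of $2^{-j_{l-1}}$, and
$$0\le\sum_{l'>l}\zeta_{x^{(l')}}<2^{-j_l}\le2^{-j-3}.$$
Hence $2^j\zeta^*\in N+[3/8,3/4]$ for an integer $N\in[0,2^j)$ with $N\equiv y$ modulo $2^{j-j_{l-1}}$. Consequently,
$$b_{\theta^*}(x^{(l)})=1\qquad\text{for }l=1,\dots,r.$$

Let $\theta$ be the rounded left endpoint, at this or any later time at which the left endpoint is at most $z_*$. Only later stages can perturb $f_\theta$, so $b_\theta$ vanishes at every observation. Also $|\theta-\theta^*|\le3z_*$.

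Put $a_*=\sqrt{1-z_*^\alpha/4}\ge\sqrt3/2$. Each observation contributes at least $\psi(1,a_*)\ge-z_*^\alpha/4$ to the sum in $\overline T(f_\theta,f_{\theta^*})$. At least $r$ observations contribute at least $\psi(1,2a_*)\ge\psi(1,\sqrt3)>1/3$. Lemmas 4.3 and A.1 give $|I(f_\theta,f_{\theta^*})|\le R_0z_*^\alpha$. Therefore
$$\overline T(f_\theta,f_{\theta^*})\ge\frac r{3n}-(R_0+1)z_*^\alpha\ge\frac r{12n}>0 .$$

So only the left endpoint moves, until it exceeds $z_*$ or the algorithm stops. In both cases $\hat\theta\ge z_*-\eta\ge z_*/2$. Since $s=f_0$,
$$h^2(s,f_{\hat\theta})\ge\frac{z_*^\alpha}{96}\ge\frac{c_0r}{192\,n}.$$
Together with (13), this proves Theorem 2.2. ∎
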